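\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\ff}{\mathfrak{F}}
\newcommand{\fb}{\overline{\mathfrak{F}}}
\newcommand{\rec}{\ff^{\mathrm{rec}}}
\newcommand{\nrec}{\ff^{\mathrm{nrec}}}
\newcommand{\cvx}{\ff^{\mathrm{cvx}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{X}}
\newcommand{\basic}{\mathcal{B}}
\newcommand{\boxof}{\operatorname{Box}}
\newcommand{\gap}{\operatorname{Gap}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{claim}{Claim}[theorem]
\newenvironment{claimproof}{\noindent\textit{Proof.}}{\hfill $\blacksquare$\par\medskip}

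\begin{document}

\title{Lower bounds for comparing motivic clustering schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that, for every $q\geq 3$, it is NP-hard to tell a motif that performs non-reciprocal clustering on all graphs with at most $q$ vertices from one that merges nothing in any such graph without a reciprocal pair of arrows. We also show that simplifying a motif is hard to within an almost polynomial factor, and that a single three-vertex graph decides which consistent clustering functors can be efficiently told apart from non-reciprocal clustering.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A clustering method has to decide how much mutual influence it takes to put two points together. For finite metric spaces, a few axioms can leave no method at all~\cite{Kleinberg} or exactly one~\cite{CM}. For directed networks they leave a whole interval of methods, whose ends are \textit{reciprocal} clustering $\rec$ and \textit{non-reciprocal} clustering $\nrec$~\cite{CMRS}. One way to select a method in this interval is to name the patterns that should count as clusters~\cite{CMS}.

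M\'emoli and Pinto~\cite{MP} developed this idea for directed graphs. A graph $\omega$, called a \textit{motif}, represents the functor $\ff^\omega$ that joins two vertices whenever some image of $\omega$ contains both. Several of their results read the behavior of $\ff^\omega$ from $\omega$. The quotients of $\omega$ with two blocks decide whether $\ff^\omega$ satisfies the axiom of value, and this test amounts to checking strong connectivity. If it succeeds, the resulting clustering lies between $\rec$ and $\nrec$. Finally, a covering relation compares two families of motifs, and allows one to replace a family by a simpler one.

We ask how far these results can be improved. Is there an efficient test that says, even roughly, \textit{where} between $\rec$ and $\nrec$ a given motif lies? The answer involves a third functor $\cvx$, which we call \textit{convex} clustering. Like $\rec$, it merges nothing in a graph without reciprocal pairs. We prove the following.
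\begin{itemize}
\item For every $q\geq3$, it is NP-hard to distinguish motifs for which $\ff^\omega$ equals $\nrec$ on all graphs with at most $q$ vertices from motifs for which it equals $\cvx$ on all of them (Theorem~\ref{theo: main}). For $q=2$, the two-block test determines everything.
\item Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$, no polynomial time algorithm can tell whether a motif with $M$ vertices gives the same clustering as the directed triangle, or can only be replaced by families containing a motif with more than $M^{c/\log\log M}$ vertices (Theorem~\ref{theo: growing} and Corollary~\ref{coro: simplification}). Here $c>0$ is a constant, and $M$ vertices always suffice.
\item Among the functors satisfying the axiom of value and a form of Kleinberg's consistency axiom, $\cvx$ is the exact threshold. Those above it are hard to tell from $\nrec$, and all others are easy (Theorem~\ref{theo: threshold}).
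\end{itemize}

The closest earlier result we know is due to Larose, Martin and Paulusma~\cite{LMP}. They proved that it is NP-complete to decide whether a graph maps onto a fixed reflexive directed cycle of length at least three, or onto a fixed non-transitive reflexive tournament. In particular, computing $\ff^\omega(C_3)$ from $\omega$ is NP-hard. Gyenizse, Mar\'oti and Z\'adori~\cite{GMZ} characterized Taylor and Hobby--McKenzie varieties by comparing reciprocal, iterated reciprocal and strong connectivity. Through~\cite{BJK}, their work gives more graphs into which it is hard to extend a partial map, and it suggested to us that a threshold should lie strictly above $\rec$. These hardness results concern one target graph at a time, the same in the positive and in the negative case. In our negative case the motif has no non-constant map to \textit{any} graph without reciprocal pairs, up to an almost polynomial size.

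Our problems are thus of the kind studied in promise constraint satisfaction~\cite{BG,BBKO}. From that subject we borrow the plan of reducing from Label Cover and decoding short lists that must intersect. The rank argument that bounds our lists is adapted from work on Sperner capacity~\cite{CFGLS,Blokhuis} and index coding~\cite{BBJK}. The idea of shortening the long code to obtain a larger gap comes from~\cite{short}, although our code is a different one.

\subsection*{Structure of the paper.}
Section~\ref{sec: background} fixes notation and states the one result from complexity theory that we use. In Section~\ref{sec: convex} we introduce $\cvx$. Section~\ref{sec: tori} contains the combinatorial core: a partition of a power of a directed cycle into $q$ convex sets splits into subtori whose average codimension is $O(\log q)$. In Section~\ref{sec: construction} we use this to turn a formula into a motif. Section~\ref{sec: lower bounds} derives the lower bounds and the matching algorithm, and translates the main theorem to hierarchical clustering.

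\section{Background and notation} \label{sec: background}

A \textit{graph} $G=(V,E)$ is a finite non-empty set $V$ with a reflexive relation $E$, and $|G|\coloneqq|V|$. We write $v\to v'$ when $(v,v')\in E$. \emph{This notation allows $v=v'$.} A \textit{reciprocal pair} $v\leftrightarrow v'$ consists of distinct vertices with $v\to v'\to v$. A \textit{graph map} is a map of vertex sets that preserves arrows, and $G$ \textit{maps onto} $G'$ if some graph map $G\to G'$ is surjective on vertices.

A \textit{walk} of length $m$ is a sequence $v_0\to\dots\to v_m$. A graph is \textit{strongly connected} if there is a walk from each vertex to each other vertex. The \textit{strong components} of a subset $Z\subseteq V$ are the maximal subsets of $Z$ that induce strongly connected graphs. A \textit{wedge} $G\vee G'$ is obtained from the disjoint union by identifying one vertex of $G$ with one of $G'$. It maps onto each of the two graphs, by collapsing the other.

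We write $[k]\coloneqq\{1,\dots,k\}$, and $\one_B$ for the indicator function of a set $B$. Logarithms are natural unless a base is shown. For $n\geq3$ we will use the following graphs:
\begin{itemize}
\item The \textit{cycle} $C_n$ has vertex set $\Z_n$ and arrows $i\to i$ and $i\to i+1$. Since vertices can be repeated, the vertices of a closed walk of length at most $n$ form the image of a graph map from $C_n$.
\item $H_n$ has vertex set $\{0,\dots,n-1\}$, an arrow $i\to j$ whenever $1\leq j\leq i+1$, and the arrows $0\to0$ and $n-1\to0$. Thus $H_3$ is $C_3$ with the extra arrow $2\to1$.
\end{itemize}

The following notions are from~\cite{MP}. An \textit{endofunctor} $\ff$ assigns to each graph $G$ a graph $\ff(G)$ on the same vertices, in such a way that every graph map $G\to G'$ is also a graph map $\ff(G)\to\ff(G')$. It is a \textit{clustering functor} if the arrows of $\ff(G)$ always form an equivalence relation, whose classes are the \textit{clusters}. We write $\ff\leq\ff'$ if, for all $G$, every arrow of $\ff(G)$ is an arrow of $\ff'(G)$. We write $\ff\leq_q\ff'$ and $\ff=_q\ff'$ for comparisons restricted to graphs with $|G|\leq q$.

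The \textit{axiom of value} \textbf{A1} asks that $\ff$ make a two-vertex graph complete if it is a reciprocal pair, and discrete otherwise. The clusters of $\rec$ are generated by the reciprocal pairs, and those of $\nrec$ are the strong components. By~\cite[Section 7.1]{MP}, which adapts~\cite{CMRS}, every clustering functor with \textbf{A1} satisfies
\begin{equation} \label{eq: sandwich}
\rec\leq\ff\leq\nrec.
\end{equation}

For a non-empty family $\Omega$ of graphs, $\ff^\Omega(G)$ joins $v$ and $v'$ if both lie in the image of a graph map $\omega\to G$ with $\omega\in\Omega$. Its transitive closure is a clustering functor, which we denote by $\fb^\Omega$. When $\Omega=\{\omega\}$ we write $\ff^\omega$ and $\fb^\omega$. The two-block test of~\cite[Section 7.1]{MP} says that $\ff^\omega$ satisfies \textbf{A1} exactly when $\omega$ is strongly connected and $|\omega|\geq2$. We call such a motif \textit{admissible}.

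\begin{lemma} \label{lemma: basic}
\leavevmode
\begin{enumerate}
\item If $\omega$ maps onto $\omega'$, then $\ff^{\omega'}\leq\ff^\omega$.
\item If $\ff$ is a clustering functor and $\ff(\omega)$ is complete for all $\omega\in\Omega$, then $\ff^\Omega\leq\fb^\Omega\leq\ff$.
\item If $q\geq 2$ and $\omega$ is admissible and maps onto $C_{2q}$, then $\ff^\omega=_q\nrec$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (1) follows by composing maps, and (2) from functoriality and transitivity. In (3), item (2) gives $\ff^\omega\leq\nrec$. If $|G|\leq q$, any two vertices of a strong component of $G$ lie on a closed walk of length at most $2q$. Hence $\nrec\leq_q\ff^{C_{2q}}\leq\ff^\omega$.
\end{proof}

It is \textit{NP-hard to distinguish} two disjoint sets of motifs if some polynomial time map sends satisfiable 3-CNF formulas into the first set and unsatisfiable ones into the second.

An instance of \textit{Label Cover} consists of a finite set $U$ of variables, a finite set $\Lambda$ of labels, and a non-empty list of constraints $e=(u,v,\pi)$, where $u\neq v$ are variables and $\pi\colon\Lambda\to\Lambda$. We assume that every variable occurs in a constraint. A labeling $\sigma\colon U\to\Lambda$ \textit{satisfies} $e$ if $\pi(\sigma(u))=\sigma(v)$. The \textit{value} of the instance is the largest fraction of constraints satisfied by one labeling. The PCP theorem and parallel repetition give the following.

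\begin{theorem}[\cite{ALMSS,Raz}] \label{theo: label cover}
Given a 3-CNF formula $\Phi$ of length $N\geq2$ and an integer $r\geq1$, one can compute in time $N^{O(r)}$ an instance of Label Cover with $2\leq|\Lambda|\leq2^{O(r)}$, whose value is $1$ if $\Phi$ is satisfiable and at most $2^{-r}$ otherwise.
\end{theorem}

\section{Convex clustering} \label{sec: convex}

The following notion of convex set is known as two-path convexity; see for example~\cite{PWW}.

\begin{definition}
A set $Z$ of vertices is \textit{convex} if $u\to v\to w$ and $u,w\in Z$ imply $v\in Z$. The case $u=w$ is included. A \textit{convex coloring} of $G$ is a function on its vertices all of whose fibers are convex. The graph $\cvx(G)$ joins $v$ and $v'$ if $f(v)=f(v')$ for every convex coloring $f$ of $G$.
\end{definition}

Preimages of convex sets under graph maps are convex. Hence convex colorings pull back to convex colorings, and $\cvx$ is a clustering functor. Its clusters are intersections of convex sets, so they are convex.

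The two vertices of a reciprocal pair always receive the same color. If $G$ has no reciprocal pairs, then all singletons are convex and $\cvx(G)$ is discrete. In particular, $\cvx$ satisfies \textbf{A1}.

\begin{example} \label{ex: H3}
The graph $\cvx(C_3)$ is discrete. The graph $\cvx(H_3)$ is complete, because $1\leftrightarrow2$ and $2\to0\to1$. Since $\nrec(C_3)$ is complete and $\rec(H_3)$ is not, $\cvx$ lies strictly between the two ends of~\eqref{eq: sandwich}.
\end{example}

\begin{remark} \label{rem: algorithm}
One can compute $\cvx(G)$ in polynomial time. Start with the partition into singletons. Whenever $u\to v\to w$ with $u,w$ in one block and $v$ in another, merge these two blocks. Every convex coloring stays constant on every block. When the process stops all blocks are convex, so they are the clusters.
\end{remark}

\begin{proposition} \label{prop: Wq}
For each $q\geq2$ there is an admissible motif $W_q$ such that $\cvx(W_q)$ is complete and $\ff^{W_q}=_q\cvx$.
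\end{proposition}
\begin{proof}
Take all graphs with at most $q$ vertices on which $\cvx$ is complete, one from each isomorphism class, and let $W_q$ be an iterated wedge of them. By functoriality and transitivity, $\cvx(W_q)$ is complete. So $W_q$ is strongly connected by~\eqref{eq: sandwich}, and $\ff^{W_q}\leq\cvx$ by Lemma~\ref{lemma: basic}.

Now let $|G|\leq q$ and let $Z$ be a cluster of $\cvx(G)$. The merges that build $Z$ in Remark~\ref{rem: algorithm} involve only vertices of $Z$. Thus $\cvx$ is complete on the subgraph induced by $Z$, and $W_q$ maps onto this subgraph.
\end{proof}

\begin{definition}
A graph is \textit{$q$-inseparable} if each of its convex colorings with at most $q$ colors is constant.
\end{definition}

\begin{proposition} \label{prop: inseparable}
If $\omega$ is $q$-inseparable, then $\ff^\omega\leq_q\cvx$.
\end{proposition}
\begin{proof}
Let $|G|\leq q$ and let $\phi\colon\omega\to G$ be a graph map. Color $G$ by the clusters of $\cvx(G)$. The pullback of this coloring is constant, so $\phi(\omega)$ lies in one cluster.
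\end{proof}

The next definition is a version for graphs of one half of Kleinberg's consistency axiom~\cite{Kleinberg}.

\begin{definition}
A clustering functor $\ff$ is \textit{consistent} if $\ff(G')=\ff(G)$ whenever $G'$ is obtained from $G$ by adding arrows inside clusters of $\ff(G)$.
\end{definition}

The functors $\rec$, $\cvx$ and $\nrec$ are consistent. Indeed, each gives the finest partition with a property that depends only on the arrows between different blocks. These properties are, respectively, that no reciprocal pair joins two blocks, that all blocks are convex, and that the quotient has no cycles other than loops.

\begin{proposition} \label{prop: consistent}
Let $\ff$ be a consistent clustering functor. Then $\cvx\leq\ff$ $\Leftrightarrow$ $\ff(H_3)$ is complete.
\end{proposition}
\begin{proof}
The ($\Rightarrow$) implication follows from Example~\ref{ex: H3}. For the converse, given $G$, let $G'$ be obtained by adding all arrows inside the clusters of $\ff(G)$. Suppose that $u\to v\to w$ in $G$, with $u,w$ in one cluster. Then $0\mapsto v$, $1\mapsto w$, $2\mapsto u$ is a graph map $H_3\to G'$, so $v$ is joined to $u$ in $\ff(G')=\ff(G)$. Hence the clusters of $\ff(G)$ form a convex coloring, which gives $\cvx\leq\ff$.
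\end{proof}

\section{Convex colorings of tori} \label{sec: tori}

Let $n\geq3$ and let $I$ be a finite non-empty set. The \textit{torus} $C_n^I$ has as vertices all functions $x\colon I\to\Z_n$, with an arrow $x\to x+\one_B$ for every $B\subseteq I$. Equivalently, $x\to y$ if $x(i)\to y(i)$ in $C_n$ for all $i$. For $S\subseteq I$, the functions that agree with a given $x$ on $S$ form a \textit{subtorus}, with \textit{fixed coordinates} $S$. Every subtorus is strongly connected.

The next lemma propagates a color away from a cycle. A similar step is carried out on a cylinder in~\cite[Lemma 8]{LMP}.

\begin{lemma} \label{lemma: diagonal}
A convex subset $Z$ of $C_n^I$ that contains the constant functions is all of $C_n^I$.
\end{lemma}
\begin{proof}
Regard the values of $x\in C_n^I$ as integers in $\{0,\dots,n-1\}$, with minimum $a$ and maximum $b$. We show that $x\in Z$ by induction on $b-a$. The case $a=b$ is the hypothesis. If $a<b$, then
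\[
x-\one_{x^{-1}(b)}\;\to\;x\;\to\;x+\one_{x^{-1}(a)}.
\]
The function on the left has values in $[a,b-1]$, and the one on the right has values in $[a+1,b]$. Both are in $Z$ by induction, hence so is $x$.
\end{proof}

\begin{proposition} \label{prop: subtori}
Every strong component of a convex subset $Z$ of $C_n^I$ is a subtorus.
\end{proposition}
\begin{proof}
Let $K$ be a strong component of $Z$. Choose $m\geq3$ and a graph map $\gamma\colon C_m\to C_n^I$ with image $K$, and let $\gamma_i\colon C_m\to C_n$ be its coordinates. Consider the graph map
\[
\Gamma\colon C_m^I\to C_n^I,\qquad\Gamma(t)(i)\coloneqq\gamma_i(t(i)).
\]
It sends the constant function with value $s$ to $\gamma(s)\in Z$. Applying Lemma~\ref{lemma: diagonal} to the convex set $\Gamma^{-1}(Z)$, we see that $Z$ contains the image of $\Gamma$, which is $\prod_{i}\gamma_i(C_m)$.

A closed walk in $C_n$ is either constant or visits every vertex, so this product is a subtorus. It is strongly connected, contains $K$, and lies in $Z$. Thus it equals $K$.
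\end{proof}

\begin{definition} \label{def: idle}
Let $f$ be a convex coloring of $C_n^I$ and let $x\in C_n^I$. Denote by $S_f(x)$ the set of fixed coordinates of the strong component of $x$ in its color class. We say that $B\subseteq I$ is \textit{idle at $x$} if $f(x+t\one_B)=f(x)$ for all $t\in\Z_n$.
\end{definition}

The functions $x+t\one_B$ form a closed walk through $x$. So they all have the color of $x$ exactly when they all lie in its strong component, that is,
\begin{equation} \label{eq: idle}
B\text{ is idle at }x\quad\Leftrightarrow\quad B\cap S_f(x)=\emptyset.
\end{equation}

\begin{corollary} \label{coro: idle}
Let $f$ be a convex coloring of $C_n^I$.
\begin{enumerate}
\item If $B$ and $B'$ are idle at $x$, then so is $B\cup B'$.
\item If $B$ is idle at $x$, $B'$ is idle at $x'$, and $B\cup B'=I$, then $f$ is constant.
\end{enumerate}
\end{corollary}
\begin{proof}
Item (1) is immediate from~\eqref{eq: idle}. In (2), the sets $S_f(x)$ and $S_f(x')$ are disjoint, so some function agrees with $x$ on the first and with $x'$ on the second. The strong components of $x$ and $x'$ therefore meet, and so they coincide. Then $S_f(x)=S_f(x')=\emptyset$, and this component is the whole torus.
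\end{proof}

So far the number of colors has played no role. We now show that it bounds the average size of $S_f(x)$, independently of $I$.

\begin{theorem} \label{theo: rank}
Let $f$ be a convex coloring of $C_n^I$ with at most $q$ colors, and let $x\in C_n^I$ be uniformly random. Then
\[
\mathbb{E}\left[\Big(\frac{n}{n-1}\Big)^{|S_f(x)|}\right]\leq q,
\qquad\text{and hence}\qquad
\mathbb{E}\,|S_f(x)|\leq n\log q.
\]
\end{theorem}
\begin{proof}
Let $k=|I|$. Let $Q$ be the real matrix indexed by $\Z_n$ with $Q_{a,a}=1$, $Q_{a,a+1}=-1$, and all other entries zero. Its kernel consists of the constant vectors, so its rank is $n-1$. The tensor power $Q^{\otimes k}$, with entries $\prod_iQ_{x(i),y(i)}$, has rank $(n-1)^k$. Its $(x,y)$ entry vanishes unless $x\to y$.

Fix a color class $Z$, and order its strong components so that no arrow goes from a later one to an earlier one. The principal submatrix of $Q^{\otimes k}$ on $Z$ is then block triangular. By Proposition~\ref{prop: subtori}, each component $K$ is a subtorus, say with $s_K$ fixed coordinates. Since $Q_{a,a}=1$, the diagonal block of $K$ is $Q^{\otimes(k-s_K)}$. The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. Therefore
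\[
\sum_K(n-1)^{k-s_K}\leq(n-1)^k.
\]
As $|K|=n^{k-s_K}$, we obtain
\[
\frac1{n^k}\sum_{x\in Z}\Big(\frac n{n-1}\Big)^{|S_f(x)|}=\sum_K(n-1)^{-s_K}\leq1.
\]
Summing over the colors proves the first inequality. The second follows from Jensen's inequality and $\log\frac n{n-1}\geq\frac1n$.
\end{proof}

\begin{example}
The bound $n\log q$ is sharp up to an absolute constant. Let $n=3p$, and split $I$ into $\ell$ blocks of size $p$. For each block, record $\lfloor s/p\rfloor\in\Z_3$, where $s\in\{0,\dots,n-1\}$ is the sum of $x$ over the block, modulo $n$. This defines a graph map $f$ to $C_3^{[\ell]}$. That graph has no reciprocal pairs, so $f$ is a convex coloring with $q=3^\ell$ colors. No singleton is idle at any point. Hence $|S_f(x)|=p\ell=n\log q/(3\log3)$ for all $x$.
\end{example}

\section{Motifs from formulas} \label{sec: construction}

We would like to attach a torus $C_n^\Lambda$ to each variable of a Label Cover instance, and to use a small set $S_f(x)\subseteq\Lambda$ as a list of candidate labels. This suffices when $q$ is constant, but the torus is too large for an almost polynomial gap. We will keep only a small part of it, selected by hash functions.

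Given maps $h_1,\dots,h_J\colon\Lambda\to[k]$, a \textit{box} is a set of the form
\[
\boxof(S_1,\dots,S_J)\coloneqq\{a\in\Lambda\;|\;h_j(a)\in S_j\text{ for all }j\},\qquad S_1,\dots,S_J\subseteq[k].
\]
The following lemma is the usual random construction of a list recoverable code.

\begin{lemma} \label{lemma: hash}
Let $k\geq1$, $|\Lambda|\geq2$ and $J=2\lceil\log_2|\Lambda|\rceil$. In time $2^{O(kJ)}$ one can find $h_1,\dots,h_J$ such that
\[
\sum_j|S_j|\leq kJ/2\quad\Rightarrow\quad|\boxof(S_1,\dots,S_J)|<2k.
\]
\end{lemma}
\begin{proof}
Choose all values $h_j(a)$ independently and uniformly. Fix $(S_j)$ with $\sum_j|S_j|\leq kJ/2$. By the inequality of arithmetic and geometric means, a given label lies in the box with probability $\prod_j(|S_j|/k)\leq2^{-J}$. So a given set $A$ of $2k$ labels lies in the box with probability at most $2^{-2kJ}$.

There are fewer than $2^{kJ}|\Lambda|^{2k}\leq2^{2kJ}$ pairs $((S_j),A)$. Hence the expected number of pairs with $A\subseteq\boxof(S_1,\dots,S_J)$ is less than $1$. Now fix the values $h_j(a)$ one at a time, without ever increasing the conditional expectation of this number. Each conditional expectation is a sum of fewer than $2^{2kJ}$ explicit products, and at the end the number is $0$.
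\end{proof}

\begin{theorem} \label{theo: reduction}
Fix $n\geq3$. Given a 3-CNF formula $\Phi$ of length $N\geq2$ and an integer $q\geq16$, one can compute in time $(Nq)^{O(\log\log q)}$ an admissible motif $\omega$ such that:
\begin{enumerate}
\item $\fb^{C_n}(\omega)$ is complete.
\item If $\Phi$ is satisfiable, then $\omega$ maps onto $C_n$.
\item If $\Phi$ is unsatisfiable, then $\omega$ is $q$-inseparable.
\end{enumerate}
The implied constant depends only on $n$.
\end{theorem}
\begin{proof}
Let $k\coloneqq\lceil2n\log q\rceil$, and let $r$ be the least integer with $2^r>4k^2$. Take the Label Cover instance of Theorem~\ref{theo: label cover}, and then $J$ and $h_1,\dots,h_J$ from Lemma~\ref{lemma: hash}. Notice that $k=O(\log q)$, while $r$ and $J$ are $O(\log\log q)$.

Let $\basic\subseteq C_n^\Lambda$ consist of the indicator functions of all boxes, together with the functions
\[
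g_y\coloneqq\sum_{j=1}^Jy_j\circ h_j,\qquad y=(y_1,\dots,y_J),\quad y_j\in C_n^{[k]}.
\]
Thus $|\basic|\leq2^{kJ}+n^{kJ}$.

Given $g_1,\dots,g_4\in C_n^\Lambda$, let $P$ be the partition of $\Lambda$ into the non-empty fibers of the map $(g_1,\dots,g_4)\colon\Lambda\to\Z_n^4$. Let $T(g_1,\dots,g_4)$ be the set of functions $\Lambda\to\Z_n$ that are constant on each block of $P$. It contains $g_1,\dots,g_4$ and the constant functions, and it induces a copy of the torus $C_n^P$, where $|P|\leq n^4$. We call it a \textit{small torus}, and we identify subsets of $P$ with unions of blocks. For $\mathcal{A}\subseteq C_n^\Lambda$, let $X(\mathcal{A})$ be the subgraph of $C_n^\Lambda$ induced by
\[
\bigcup_{g_1,\dots,g_4\in\mathcal{A}}T(g_1,\dots,g_4).
\]

The motif $\omega$ is built from the following disjoint \textit{pieces}:
\begin{itemize}
\item for each variable $u$, a copy $X_u$ of $X(\basic)$, with vertices $(u,g)$;
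\item for each constraint $e=(u,v,\pi)$, a copy $X_e$ of $X(\basic\cup\{g\circ\pi\;|\;g\in\basic\})$, with vertices $(e,g)$.
\end{itemize}
For each constraint $e=(u,v,\pi)$ and each $g\in X(\basic)$, we add the reciprocal pairs
\begin{equation} \label{eq: links}
(u,g)\leftrightarrow(e,g)\qquad\text{and}\qquad(v,g)\leftrightarrow(e,g\circ\pi).
\end{equation}
The last vertex exists because $g\in T(g_1,\dots,g_4)$ implies $g\circ\pi\in T(g_1\circ\pi,\dots,g_4\circ\pi)$. Finally, we add $(u,c)\leftrightarrow(u',c)$ for all distinct variables $u,u'$ and all constant functions $c$. Notice that all copies of a given constant function are now connected by reciprocal pairs.

There are $N^{O(r)}$ pieces, each with at most $(2|\basic|)^4n^{n^4}=2^{O(kJ)}$ vertices. They can be listed in time polynomial in these two bounds, which gives the stated running time.

\medskip
(1) In a torus, $x$ and $x+\one_B$ lie on a closed walk of length $n$. So each small torus lies in one cluster of $\fb^{C_n}(\omega)$, and so does each reciprocal pair. The small tori cover $\omega$, and each of them contains a copy of the zero function. Thus there is only one cluster. In particular, $\omega$ is admissible.

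\medskip
(2) Let $\sigma$ satisfy all constraints. Send $(u,g)$ to $g(\sigma(u))$ and, for $e=(u,v,\pi)$, send $(e,g)$ to $g(\sigma(u))$. On each piece this is evaluation at a label, so it is a graph map to $C_n$. It is surjective because of the constant functions. The two ends of every added reciprocal pair have the same image, since $g(\sigma(v))=(g\circ\pi)(\sigma(u))$.

\medskip
(3) Let $f$ be a convex coloring of $\omega$ with at most $q$ colors. We say that $B\subseteq\Lambda$ is idle at $g$ \textit{in a piece} if all the functions $g+t\one_B$ belong to that piece and have the same color there. If $g$ lies in a small torus of the piece and $B$ is a union of its blocks, this agrees with Definition~\ref{def: idle} for the restriction of $f$ to that torus.

\begin{claim}
For each variable $u$, there are $g_u\in\basic$ and a box $A_u$ with $|A_u|<2k$ such that $\Lambda\setminus A_u$ is idle at $g_u$ in $X_u$.
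\end{claim}
\begin{claimproof}
If we fix all entries of $y$ except $y_j$, then $y_j\mapsto(u,g_y)$ is a graph map $C_n^{[k]}\to\omega$. Let $f'$ be the pullback of $f$ along this map, and put $S_j(y)\coloneqq S_{f'}(y_j)\subseteq[k]$. By Theorem~\ref{theo: rank}, the average of $|S_j(y)|$ over $y_j$ is at most $n\log q\leq k/2$, whatever the other entries are. Averaging over all of $y$, we find $y$ with $\sum_j|S_j(y)|\leq kJ/2$. Put
\[
g_u\coloneqq g_y,\qquad A_u\coloneqq\boxof(S_1(y),\dots,S_J(y)).
\]
Then $|A_u|<2k$ by Lemma~\ref{lemma: hash}.

By~\eqref{eq: idle}, the set $[k]\setminus S_j(y)$ is idle at $y_j$ for the $j$-th pullback. This says that $B_j\coloneqq\Lambda\setminus h_j^{-1}(S_j(y))$ is idle at $g_u$ in $X_u$. We show by induction that $R_j\coloneqq B_1\cup\dots\cup B_j$ is idle at $g_u$. The complements of $R_j$ and of $B_{j+1}$ are boxes, so
\[
T(g_u,g_u,\one_{\Lambda\setminus R_j},\one_{\Lambda\setminus B_{j+1}})
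\]
is a small torus of $X_u$. It contains $g_u$, and both $R_j$ and $B_{j+1}$ are unions of its blocks. Corollary~\ref{coro: idle}(1), applied to this torus, gives the induction step. Since $R_J=\Lambda\setminus A_u$, the claim follows.
\end{claimproof}

\begin{claim}
If $\pi(A_u)\cap A_v=\emptyset$ for some constraint $e=(u,v,\pi)$, then $f$ is constant.
\end{claim}
\begin{claimproof}
The two ends of each pair in~\eqref{eq: links} have the same color. Hence, in $X_e$, the set $\Lambda\setminus A_u$ is idle at $g_u$, and the set $\Lambda\setminus\pi^{-1}(A_v)$ is idle at $g_v\circ\pi$. By hypothesis, these two sets cover $\Lambda$. Both are unions of blocks of the small torus
\[
T(g_u,\one_{A_u},g_v\circ\pi,\one_{A_v}\circ\pi)
\]
of $X_e$. By Corollary~\ref{coro: idle}(2), $f$ is constant on this torus. In particular, the constant functions of $X_e$ share one color. Through the reciprocal pairs, the constant functions of all pieces have this color. By Lemma~\ref{lemma: diagonal}, so does every vertex of every small torus.
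\end{claimproof}

Suppose now that $f$ is not constant. Then $\pi(A_u)\cap A_v\neq\emptyset$ for every constraint, and in particular no $A_u$ is empty. Choose the labels $\sigma(u)\in A_u$ independently and uniformly. Each constraint is satisfied with probability at least
\[
\frac1{|A_u||A_v|}>\frac1{4k^2}>2^{-r}.
\]
The value of the instance thus exceeds $2^{-r}$, and $\Phi$ is satisfiable.
\end{proof}

\section{Comparison and simplification} \label{sec: lower bounds}

We can now prove that the two-block test has no efficient analogue for larger graphs, not even an approximate one, unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem} \label{theo: main}
For every $q\geq3$, it is NP-hard to distinguish admissible motifs with $\ff^\omega=_q\nrec$ from admissible motifs with $\ff^\omega=_q\cvx$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{theo: reduction} with $n=2q$ and with $\max\{q,16\}$ colors. As $q$ is fixed, this takes polynomial time. Call the resulting motif $\omega_0$, and let $\omega\coloneqq\omega_0\vee W_q$, with $W_q$ from Proposition~\ref{prop: Wq}. Then $\omega$ is admissible.

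If $\Phi$ is satisfiable, then $\omega$ maps onto $\omega_0$, hence onto $C_{2q}$. By Lemma~\ref{lemma: basic}(3), $\ff^\omega=_q\nrec$.

If $\Phi$ is unsatisfiable, a convex coloring of $\omega$ with at most $q$ colors is constant on $\omega_0$ and on $W_q$, and hence on $\omega$. By Proposition~\ref{prop: inseparable}, $\ff^\omega\leq_q\cvx$. Since $\omega$ maps onto $W_q$, we also have $\cvx=_q\ff^{W_q}\leq\ff^\omega$.
\end{proof}

Under a slightly stronger assumption than $\mathrm{P}\neq\mathrm{NP}$, the number $q$ can grow almost polynomially with the motif.

\begin{theorem} \label{theo: growing}
Assume that $\mathrm{NP}\not\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$. For each $n\geq3$ there is $c>0$ such that, with $q(M)\coloneqq M^{c/\log\log M}$, no polynomial time algorithm distinguishes the following cases for all sufficiently large admissible motifs $\omega$:
\begin{enumerate}
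\item $\omega$ maps onto $C_n$, and $\fb^\omega=\fb^{C_n}$ on all graphs.
\item $\omega$ is $q(|\omega|)$-inseparable, so that $\ff^\omega\leq_{q(|\omega|)}\cvx$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given $\Phi$ of length $N\geq\max\{n,16\}$, apply Theorem~\ref{theo: reduction} with $q=N$. For some constant $C\geq1$, both the running time and $M=|\omega|$ are at most $N^{C\log\log N}$. Put $c=1/C$.

A graph map onto $C_n$ is a non-constant convex coloring with $n\leq N$ colors. So $\Phi$ is satisfiable exactly when $\omega$ maps onto $C_n$. If $M$ is below a given constant, we decide this by exhaustive search. We may thus assume that $M$ is large, and in particular that $M\geq16$.

We have $q(M)\leq N$. Indeed, if $M\leq N$ then $q(M)\leq M\leq N$, and if $M>N$ then $q(M)\leq M^{c/\log\log N}\leq N$. Hence (2) holds when $\Phi$ is unsatisfiable. When $\Phi$ is satisfiable, items (1) and (2) of Theorem~\ref{theo: reduction} and Lemma~\ref{lemma: basic} give $\fb^\omega\leq\fb^{C_n}\leq\fb^\omega$, so (1) holds. An algorithm as in the statement would therefore decide satisfiability in time $N^{O(\log\log N)}$.
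\end{proof}

\begin{remark}
The function $q(M)$ cannot be raised to $M$. A motif $\omega$ is $|\omega|$-inseparable exactly when $\cvx(\omega)$ is complete, and Remark~\ref{rem: algorithm} decides this in polynomial time.
\end{remark}

\subsection{Simplification}

In~\cite[Section 6]{MP} one looks for a simpler family of motifs that represents a given functor. We consider this question for the resulting clusterings, and measure a family by its largest member.

\begin{definition}
Let $\mu(\omega)$ be the least $s$ such that $\fb^\omega=\fb^\Omega$ for some family $\Omega$ of graphs with at most $s$ vertices each. Clearly $\mu(\omega)\leq|\omega|$.
\end{definition}

\begin{corollary} \label{coro: simplification}
Let $q\geq3$ be fixed. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm distinguishes admissible motifs with $\fb^\omega=\fb^{C_3}$, and hence $\mu(\omega)\leq3$, from those with $\mu(\omega)>q$. Under the assumption of Theorem~\ref{theo: growing}, the same holds for large motifs with $q=|\omega|^{c/\log\log|\omega|}$, for some $c>0$.
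\end{corollary}
\begin{proof}
Let $\omega$ be given by Theorem~\ref{theo: reduction} with $n=3$. For the first statement use $\max\{q,16\}$ colors, and for the second proceed as in the proof of Theorem~\ref{theo: growing}. In both cases $\omega$ maps onto $C_3$ and $\fb^\omega=\fb^{C_3}$ if $\Phi$ is satisfiable, and $\omega$ is $q$-inseparable otherwise.

First compute $\cvx(\omega)$. If it is complete, then $\omega$ does not map onto $C_3$, and we know that $\Phi$ is unsatisfiable. It remains to show that if $\cvx(\omega)$ is not complete and $\omega$ is $q$-inseparable, then $\mu(\omega)>q$.

Suppose that $\fb^\omega=\fb^\Omega$, where $|\alpha|\leq q$ for all $\alpha\in\Omega$. Each $\fb^\omega(\alpha)=\fb^\Omega(\alpha)$ is complete, so each $\cvx(\alpha)$ is complete by Proposition~\ref{prop: inseparable} and transitivity. Lemma~\ref{lemma: basic}(2) now gives $\fb^\omega=\fb^\Omega\leq\cvx$ on all graphs. Evaluating at $\omega$, we find that $\cvx(\omega)$ is complete, a contradiction.
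\end{proof}

\subsection{The threshold}

In view of~\eqref{eq: sandwich}, one might expect Theorem~\ref{theo: main} to hold with $\rec$ in place of $\cvx$. We show that this version of the problem is easy.

\begin{definition}
Let $\ff$ be a clustering functor with \textbf{A1}, and let $q\geq3$ be such that $\ff$ and $\nrec$ differ on some graph with at most $q$ vertices. The problem $\gap_q(\ff)$ is to distinguish admissible motifs with $\ff^\omega=_q\nrec$ from those with $\ff^\omega\leq_q\ff$.
\end{definition}

\begin{theorem} \label{theo: threshold}
Let $\ff$ and $q$ be as above.
\begin{enumerate}
\item If $\cvx\leq\ff$, then $\gap_q(\ff)$ is NP-hard.
\item If $\ff(H_n)$ is not complete for some $3\leq n\leq q$, then $\gap_q(\ff)$ is solvable in polynomial time.
\end{enumerate}
In particular, if $\ff$ is consistent, then $\gap_q(\ff)$ is NP-hard when $\ff(H_3)$ is complete, and solvable in polynomial time otherwise.
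\end{theorem}

\begin{lemma} \label{lemma: Hn}
Given $\omega$, one can decide in polynomial time whether $\ff^\omega(H_n)$ joins $0$ to another vertex.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{theo: threshold}]
Item (1) follows from Theorem~\ref{theo: main}. For (2), notice that $H_n$ contains the reciprocal pairs $1\leftrightarrow2\leftrightarrow\dots\leftrightarrow n-1$. By~\eqref{eq: sandwich}, the clusters of $\ff(H_n)$ must be $\{0\}$ and $\{1,\dots,n-1\}$. So if $\ff^\omega\leq_q\ff$, then $0$ is isolated in $\ff^\omega(H_n)$. If $\ff^\omega=_q\nrec$, then $\ff^\omega(H_n)$ is complete, as $H_n$ is strongly connected. Lemma~\ref{lemma: Hn} separates these two cases. The last statement now follows from Proposition~\ref{prop: consistent}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma: Hn}]
Call a set $Z$ of vertices of $\omega$ \textit{closed} if every walk of length less than $n$ with both ends in $Z$ stays in $Z$. We claim that $\ff^\omega(H_n)$ joins $0$ to another vertex exactly when $\omega$ has a non-empty proper closed set.

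Let $\phi\colon\omega\to H_n$ be a graph map whose image contains $0$ and another vertex. A walk in $H_n$ goes up by at most one at each step, and can return to $0$ only from $n-1$. So a walk that leaves $0$ and returns has length at least $n$. Thus $\phi^{-1}(0)$ is closed, non-empty and proper.

Conversely, let $Z$ be such a set. Let $d(Z,v)$ and $d(v,Z)$ be the least lengths of a walk from $Z$ to $v$ and from $v$ to $Z$, and put $\phi(v)\coloneqq\min\{d(Z,v),n-1\}$. Consider an arrow $v\to w$. If $w\notin Z$, then $1\leq\phi(w)\leq\phi(v)+1$. If $v,w\in Z$, both are sent to $0$. If $w\in Z$ and $v\notin Z$, then $d(Z,v)+1\geq n$ because $Z$ is closed, so $\phi(v)=n-1$. Hence $\phi$ is a graph map to $H_n$ with $\phi^{-1}(0)=Z$. This proves the claim.

The smallest closed set containing a vertex $z$ is found by starting from $Z=\{z\}$ and repeatedly adding all $v$ with $d(Z,v)+d(v,Z)<n$. It suffices to do this for each $z$.
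\end{proof}

\begin{example}
Every non-constant closed walk through $0$ in $H_n$ visits all $n$ vertices. So item (2) applies to $\rec$ with $n=3$, and to the semi-reciprocal functor of size $t$ from~\cite{MP} with $n=2t+1$. It also applies to $\fb^\Omega$ for any finite family $\Omega$ of admissible motifs, with $n$ larger than all of their sizes. Unless $\mathrm{P}=\mathrm{NP}$, Theorem~\ref{theo: main} therefore becomes false if $\cvx$ is replaced by any of these functors, or by any smaller consistent functor with \textbf{A1}.
\end{example}

\subsection{Hierarchical clustering}

Let $\bx=(X,w)$ be a \textit{dissimilarity network}: $X$ is finite, and $w\colon X\times X\to[0,\infty)$ vanishes exactly on the diagonal. For $\epsilon\geq0$, let $\bx_\epsilon$ be the graph on $X$ with $x\to x'$ when $w(x,x')\leq\epsilon$. As in~\cite[Section 7]{MP}, a clustering functor $\ff$ with \textbf{A1} assigns to $\bx$ the dendrogram whose partition at height $\epsilon$ is $\ff(\bx_\epsilon)$.

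\begin{corollary}
For every $q\geq3$, it is NP-hard to distinguish admissible motifs for which $\fb^\omega$ gives the dendrogram of $\nrec$ on all networks with at most $q$ points from those for which it gives the dendrogram of $\cvx$ on all of them. In the second case, no two points merge below height $\min_{x\neq x'}\max\{w(x,x'),w(x',x)\}$.
\end{corollary}
\begin{proof}
In both cases of Theorem~\ref{theo: main} we have $\fb^\omega=_q\ff^\omega$, and each $\bx_\epsilon$ has at most $q$ vertices. Below the stated height, $\bx_\epsilon$ has no reciprocal pairs.
\end{proof}

\section{Discussion}

These are worst case bounds in which the motif is the input. They bear on procedures that learn, compose or simplify motifs; applying a fixed motif to a graph still takes polynomial time. We do not know whether $M^{c/\log\log M}$ can be replaced by a fixed power of $M$, or whether $\mathrm{P}\neq\mathrm{NP}$ suffices in Theorem~\ref{theo: growing}. Theorem~\ref{theo: threshold} also leaves open the functors that make every $H_n$ complete without lying above $\cvx$. None of these is consistent.

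\begin{thebibliography}{99}

\bibitem{Kleinberg} J. Kleinberg, ``An impossibility theorem for clustering,'' in \textit{Advances in Neural Information Processing Systems 15}, 2002.

\bibitem{CM} G. Carlsson and F. M\'emoli, ``Characterization, stability and convergence of hierarchical clustering methods,'' \textit{J. Mach. Learn. Res.}, vol. 11, pp. 1425--1470, 2010.

\bibitem{CMRS} G. Carlsson, F. M\'emoli, A. Ribeiro, and S. Segarra, ``Axiomatic construction of hierarchical clustering in asymmetric networks,'' arXiv:1301.7724, 2013.

\bibitem{CMS} G. Carlsson, F. M\'emoli, and S. Segarra, ``Robust hierarchical clustering for directed networks: an axiomatic approach,'' arXiv:2108.07247, 2021.

\bibitem{MP} F. M\'emoli and G. V. F. Pinto, ``Motivic clustering schemes for directed graphs,'' arXiv:2001.00278, 2020.

\bibitem{LMP} B. Larose, B. Martin, and D. Paulusma, ``Surjective H-colouring over reflexive digraphs,'' arXiv:1709.09486; extended abstract in \textit{STACS}, 2018.

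\bibitem{GMZ} G. Gyenizse, M. Mar\'oti, and L. Z\'adori, ``Connectivity notions on compatible digraphs in equational classes,'' arXiv:2603.16613, 2026.

\bibitem{BJK} A. Bulatov, P. Jeavons, and A. Krokhin, ``Classifying the complexity of constraints using finite algebras,'' \textit{SIAM J. Comput.}, vol. 34, pp. 720--742, 2005.

\bibitem{BG} J. Brakensiek and V. Guruswami, ``Promise constraint satisfaction: algebraic structure and a symmetric Boolean dichotomy,'' \textit{SIAM J. Comput.}, vol. 50, pp. 1663--1700, 2021.

\bibitem{BBKO} L. Barto, J. Bul\'in, A. Krokhin, and J. Opr\v{s}al, ``Algebraic approach to promise constraint satisfaction,'' \textit{J. ACM}, vol. 68, no. 4, 2021.

\bibitem{CFGLS} A. R. Calderbank, P. Frankl, R. L. Graham, W.-C. W. Li, and L. A. Shepp, ``The Sperner capacity of linear and nonlinear codes for the cyclic triangle,'' \textit{J. Algebraic Combin.}, vol. 2, pp. 31--48, 1993.

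\bibitem{Blokhuis} A. Blokhuis, ``On the Sperner capacity of the cyclic triangle,'' \textit{J. Algebraic Combin.}, vol. 2, pp. 123--124, 1993.

\bibitem{BBJK} Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, ``Index coding with side information,'' \textit{IEEE Trans. Inform. Theory}, vol. 57, pp. 1479--1494, 2011.

\bibitem{short} B. Barak, P. Gopalan, J. H{\aa}stad, R. Meka, P. Raghavendra, and D. Steurer, ``Making the long code shorter,'' \textit{SIAM J. Comput.}, vol. 44, pp. 1287--1324, 2015.

\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, ``Proof verification and the hardness of approximation problems,'' \textit{J. ACM}, vol. 45, pp. 501--555, 1998.

\bibitem{Raz} R. Raz, ``A parallel repetition theorem,'' \textit{SIAM J. Comput.}, vol. 27, pp. 763--803, 1998.

\bibitem{PWW} D. B. Parker, R. F. Westhoff, and M. J. Wolf, ``On two-path convexity in multipartite tournaments,'' \textit{European J. Combin.}, vol. 29, pp. 641--651, 2008.

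\end{thebibliography}

\end{document}
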